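# Speed limits for state observers of single particle lithium-ion battery models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for two-electrode single particle models are commonly designed from bounds on the slopes of the open circuit voltages (OCV). We study how fast they can be guaranteed to converge over all strictly monotone OCVs with given slope bounds. For constant gains, the best guaranteed rate lies between the thresholds of two explicit Pick matrices. This holds for every mesh, every nonzero static correction of the surface concentrations, and the underlying partial differential equations (PDE). With the slope bounds of Khalil, Postoyan and Raël, this rate exceeds the free relaxation rate of the negative particle by at most 0.24%. For the PDEs, we then prove two laws with sharp constants. They hold for almost every ratio of the two diffusion times, and for the ratio of that cell. First, as the slope spread $\kappa$ tends to 1, the best constant-gain rate grows only like $\ln^2(\kappa-1)$. Second, among all observers fed with noise-free data, the best worst-case relative error at time $T$ is $\exp(-\exp((c+o(1))\sqrt T))$, with $c$ explicit.

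## I. Introduction

A battery management system has to estimate the lithium concentrations in the electrodes, and in particular the state of charge (SOC), from the current and the voltage. Since the initial estimate may be poor, the speed at which the estimation error decays matters.

Many observers for this task combine a single particle model (SPM) with a constant output injection gain, see e.g., [1]–[4]. In [1], Khalil, Postoyan and Raël correct the concentrations of a discretized SPM, and give a matrix inequality under which the error decays exponentially for all OCVs with given slope bounds. Such conditions are only sufficient. They do not tell whether a better gain, mesh, correction or Lyapunov function would give a much faster observer. The difficulty of tuning the gain has motivated hybrid redesigns [5]. The obstruction to constant-gain designs in [6] concerns non-monotone nonlinearities, and observability studies such as [7], [8] do not bound convergence rates. We are not aware of an earlier limit on these rates for SPMs with monotone OCVs.

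In this work, we establish such limits. We first enclose the best rate that a constant gain can guarantee between two computable numbers. Every rate below the smaller number is achieved by a gain that we construct, and no common quadratic Lyapunov function certifies more than that number. We also give a weaker limit for one given pair of OCVs. For the PDE model, under a nonresonance condition, the two numbers become equivalent as the OCVs become linear, and we compute their asymptotics.

We then remove all restrictions on the observer. Over an explicit initial horizon, no observer outperforms free relaxation in the worst case. For the nonresonant PDE model, we determine the long-time behavior of the optimal error. Apart from Theorem 2, all our limits are worst-case statements over the OCVs allowed by the slope bounds, which is the class covered by the guarantees of [1].

Several ideas are borrowed. Pick interpolation into a slit plane comes from the gain margin problem [9], [10]. Close eigenvalues of two heat equations are known to govern minimal control times in the linear case [11]. Section V adapts the maximal term method for gap series [12] and Somorjai's use of successively dominant exponentials [13]. Lemma 1 is a variant of classical estimates for sums of reciprocals of fractional parts, see e.g., [14].

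Section II presents the models. Constant gains are studied in Sections III and IV, and arbitrary observers in Section V. Section VI applies the results to the cell of [1], and Section VII concludes.

**Notation.** We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|a\|$ for the distance from $a\in\mathbb R$ to $\mathbb Z$. We set $\mathbb H_\alpha:=\{\lambda\in\mathbb C:\operatorname{Re}\lambda<\alpha\}$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants. The letter $c$ denotes positive constants whose value may change. Subscripts $p$ and $n$ refer to the positive and negative electrodes.

## II. Preliminaries on the class of models

### A. Modal form

In the *shell models* of [1], the particle of electrode $s\in\{p,n\}$ is divided into $N_s\ge2$ shells with arbitrary radii. The diffusion matrix is tridiagonal with positive off-diagonal entries, and it is self-adjoint for the volume-weighted inner product. Its eigenvalues are thus simple, and its eigenvectors have a nonzero last entry. One eigenvalue is 0. The others are denoted $-p_1>-p_2>\cdots$ and $-n_1>-n_2>\cdots$ for the two electrodes; they are negative and their eigenvectors have zero mean.

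The voltage depends on the corrected surface concentrations
$$c_{s,\rm mean}+K_s^{\rm cor}(c_{s,N_s}-c_{s,\rm mean}).$$
We allow any $K_s^{\rm cor}\ne0$, which covers both the correction of [1] and the uncorrected model.

We express concentrations in SOC units. By lithium conservation, both means equal the SOC, denoted $x_0$. We scale each remaining eigenvector so that its corrected surface value is 1, and we index these eigenvectors by $\mathcal J_p$ and $\mathcal J_n$. The model becomes
$$
\begin{aligned}
\dot x_j&=-\lambda_jx_j+b_ju,\qquad j\in\{0\}\cup\mathcal J_p\cup\mathcal J_n,\\
y&=U_p(H_px)+U_n(H_nx)+g(u),\qquad H_sx:=x_0+\sum_{j\in\mathcal J_s}x_j .
\end{aligned}\tag{1}
$$
Here $u$ is the measurable, locally bounded current, $y$ is the voltage and $g$ is known. We have $\lambda_0=0$ and $b_0\ne0$, and the other $\lambda_j$ are the rates $p_k$ and $n_k$. The functions $U_p$ and $-U_n$ are the two OCVs in SOC units. We write $A:=\operatorname{diag}(-\lambda_j)$ and $B:=(b_j)$, and $\iota$ denotes the unit vector of index 0.

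The *PDE model*, in which spherical diffusion is not discretized, also has the form (1), with $x\in\ell^2$ and $b_j=2b_0/3$ for $j\neq0$. Its rates are
$$p_k=\omega_k^2/\tau_p,\qquad n_k=\omega_k^2/\tau_n,$$
where $\tau_s:=R_s^2/D_s$ is the diffusion time of particle $s$ and $\omega_k$ is the $k$-th positive root of $\tan\omega=\omega$. The series $H_sx(t)$ converges absolutely for $t>0$. For all these models, $|x|$ is equivalent to the volume-weighted $L^2$ norm of the concentrations.

### B. Assumption on the OCVs

**Standing Assumption 1.** Constants $0<m_s<M_s$ are given, and all difference quotients of $U_s:\mathbb R\to\mathbb R$ lie in $[m_s,M_s]$, for $s\in\{p,n\}$. □

This is [1, Assumption 1] for strictly decreasing OCVs, as in the case study of that paper. We call such pairs $(U_p,U_n)$ *admissible*, and we define
$$\rho_-:=\frac{m_p}{M_n},\qquad \rho_+:=\frac{M_p}{m_n},\qquad \kappa:=\frac{\rho_+}{\rho_-},\qquad \kappa_0:=\frac{1+\rho_+}{1+\rho_-}.$$
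Note that $1<\kappa_0<\kappa$. If two states differ by $e$, their voltages differ by $Ce$ for some row $C$ in
$$\mathcal C:=\{\gamma_pH_p+\gamma_nH_n:\ \gamma_s\in[m_s,M_s]\}.$$
Each $C\in\mathcal C$ has positive entries and is a nonnegative combination of the two vertices
$$C^+:=M_pH_p+m_nH_n,\qquad C^-:=m_pH_p+M_nH_n .$$

### C. Nonresonance

For the PDE model, let
$$\beta:=\sqrt{\tau_n/\tau_p},\qquad \delta_k:=\min_j|p_k-n_j|,\qquad c_*:=\frac{\sqrt{\tau_p\tau_n}}{2\pi^2}.$$
Squaring $\omega_k+\arctan(1/\omega_k)=\pi(k+\frac12)$ gives $\omega_k^2=\pi^2(k+\frac12)^2-2+\epsilon_k$ with $|\epsilon_k|\le\omega_k^{-2}$. Hence
$$\tau_n(p_k-n_j)=\frac{\pi^2}4\left(\beta^2(2k+1)^2-(2j+1)^2\right)-2(\beta^2-1)+\beta^2\epsilon_k-\epsilon_j, \tag{2}$$
and therefore
$$\delta_k=\frac{ka_k}{c_*}+O(1),\qquad a_k:=\left\|\beta(k+\tfrac12)-\tfrac12\right\|. \tag{3}$$

**Definition 1.** The PDE model is *nonresonant* if $\beta$ is irrational, no $\delta_k$ vanishes, and
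$$\Sigma_K:=\sum_{k\le K}\frac1{\delta_k}\sim c_*\ln^2K\qquad\text{as }K\to\infty. \tag{4}$$
□

**Lemma 1.** Nonresonance holds for almost every $\beta>0$. It also holds when $\beta$ is irrational, $\beta^2$ is rational and no $\delta_k$ vanishes. □

Lemma 1 is proved in the Appendix.

## III. Constant-gain observers

### A. Main result

The observers of [1] have the form
$$\dot{\hat x}=A\hat x+Bu+L(y-\hat y),\qquad \hat y=U_p(H_p\hat x)+U_n(H_n\hat x)+g(u).$$
The error $e:=x-\hat x$ satisfies
$$\dot e=Ae-LC(t)e,\qquad C(t)\in\mathcal C. \tag{5}$$
For the PDE model we allow any $L\in\ell^2$. Solutions exist because $y-\hat y$ solves a Volterra equation with globally Lipschitz nonlinearities and kernels $H_s\mathrm e^{At}L$, which are $O(t^{-1/4})$ near 0.

We say that $L$ *guarantees the rate* $\alpha>0$ if, for each admissible pair, there is $\Gamma$ such that $|e(t)|\le\Gamma\mathrm e^{-\alpha t}|e(0)|$ for all $t\geq 0$, all currents and all initial conditions. Let $\alpha^\star$ be the supremum of the rates guaranteed by some gain.

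Set $w_0:=\kappa_0$, $w_j:=\kappa$ on $\mathcal J_p$ and $w_j:=1$ on $\mathcal J_n$, so that
$$C_j^+/C_j^-=(m_n/M_n)\,w_j. \tag{6}$$
For $\theta\in\{\frac12,1\}$, we define
$$\Pi_\theta(\alpha):=\left(\frac{w_i^\theta+w_j^\theta}{2\alpha-\lambda_i-\lambda_j}\right)_{\lambda_i,\lambda_j<\alpha},\qquad \alpha_\theta:=\sup\{\alpha>0:\Pi_\theta(\alpha)\succeq0\}.$$

**Theorem 1.** For any shell model and for the PDE model,
$$\min\{p_1,n_1\}\le\alpha_1\le\alpha^\star\le\alpha_{1/2}\le\frac{n_1}{1-\kappa_0^{-1/2}}. \tag{7}$$
Moreover, for a shell model, if $P\succ0$, $L$ and $\alpha>0$ satisfy
$$(A-LC)^\top P+P(A-LC)+2\alpha P\preceq0 \tag{8}$$
at the four vertices of $\mathcal C$, then $\alpha\le\alpha_1$. □

For known linear OCVs and disjoint spectra, a shell model is observable and pole placement gives any rate. Theorem 1 shows that any spread in the slopes makes the best rate finite. The inequality in [1, Theorem 3] implies (8) with $\alpha=\epsilon/(2\lambda_{\max}(P))$, so it never certifies more than $\alpha_1$. The correction coefficients do not appear in (5), and thus have no effect on $\alpha^\star$.

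### B. Interpolation constraints

We use Pick's theorem [15, Ch. I] in the following form. Consider finitely many real points $\lambda_j<\alpha$ and values $v_j>0$. There is a holomorphic $f$ on $\mathbb H_\alpha$ with $\operatorname{Re}f>0$ and $f(\lambda_j)=v_j$ if and only if the matrix with entries $(v_i+v_j)/(2\alpha-\lambda_i-\lambda_j)$ is positive semidefinite. By restricting $f$, we see that $\Pi_\theta(\alpha)\succeq0$ for all $\alpha\in(0,\alpha_\theta)$.

Suppose that $\alpha>n_1$ and that the values at $0$ and $n_1$ have ratio $q$ or $1/q$, with $q>1$. The corresponding $2\times2$ minor is nonnegative exactly when $\alpha/(\alpha-n_1)\ge q$, that is,
$$\alpha\le\frac{n_1}{1-1/q}. \tag{9}$$
This inequality is trivially true when $\alpha\le n_1$.

Given $L$, we introduce the entire functions
$$S(\lambda):=\prod_{j\ne0}\Big(1-\frac\lambda{\lambda_j}\Big),\qquad \chi_C(\lambda):=\lambda S(\lambda)\Big(1+\sum_j\frac{C_jL_j}{\lambda_j-\lambda}\Big).$$

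**Lemma 2.** Let $C\in\mathcal C$, and suppose that all solutions to $\dot e=(A-LC)e$ are $O(\mathrm e^{-\alpha t})$. Then $\chi_C$ has no zero in $\mathbb H_\alpha$. Moreover, for $\lambda_j<\alpha$, the quotient $\chi_C(\lambda_j)/C_j$ does not depend on $C$. □

**Proof.** No $\lambda_j<\alpha$ is repeated, since otherwise its eigenspace would contain a nonzero vector annihilated by $C$. Also $L_j\ne0$ for these indices, since otherwise $\dot e_j=-\lambda_je_j$. Hence $\chi_C(\lambda_j)$ is a nonzero multiple of $C_j$, with a factor independent of $C$.

Now let $\chi_C(\lambda)=0$ with $\lambda\notin\{\lambda_j\}$. The vector $v:=(L_j/(\lambda_j-\lambda))_j$ satisfies $Cv=-1$ and $(A-LC)v=-\lambda v$. The real and imaginary parts of $\mathrm e^{-\lambda t}v$ are solutions, so $\operatorname{Re}\lambda\ge\alpha$. ■

### C. Proof of Theorem 1

The first inequality in (7) holds because $\Pi_1(\alpha)$ is a positive scalar for $\alpha\le\min\{p_1,n_1\}$. The last one is (9) with $q=\kappa_0^{1/2}$.

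*Step 1: $\alpha^\star\le\alpha_{1/2}$.* Let $L$ guarantee the rate $\alpha$. Linear OCVs are admissible, so Lemma 2 applies to every $C\in\mathcal C$. Since $\chi_C$ is affine in $C$, no convex combination of $\chi_{C^+}$ and $\chi_{C^-}$ vanishes in $\mathbb H_\alpha$. Thus $(M_n/m_n)\chi_{C^+}/\chi_{C^-}$ omits $(-\infty,0]$. Its principal square root has positive real part and, by (6), equals $w_j^{1/2}$ at each $\lambda_j<\alpha$. Pick's theorem gives $\alpha\le\alpha_{1/2}$.

*Step 2: the limit of (8).* Let $D:=A+\alpha I$, $J:=\{j:\lambda_j<\alpha\}$ and
$$Q:=(C^+)^\top C^-+(C^-)^\top C^+,\qquad X(a):=\Big(\frac{Q_{ij}}{2a-\lambda_i-\lambda_j}\Big)_{i,j\in J}\quad(a\ge\alpha).$$
By (6), $X(a)$ is diagonally congruent to the principal submatrix of $\Pi_1(a)$ indexed by $J$.

Suppose that (8) holds at the vertices, and hence on $\mathcal C$. If $e^\top Qe\le0$, some $C$ between $C^-$ and $C^+$ satisfies $Ce=0$, so $e^\top(DP+PD)e\le0$. The matrix $Q$ is indefinite, so the S-lemma [16] gives $\tau\ge0$ with $DP+PD\preceq\tau Q$. We restrict this inequality to $J$, multiply it on both sides by $\mathrm e^{-Dt}$ and integrate over $t\ge0$. This shows that $\tau X(\alpha)$ dominates a principal submatrix of $P$. Hence $\Pi_1(\alpha)\succ0$ and $\alpha\le\alpha_1$.

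*Step 3: construction of a gain.* It remains to guarantee each $\alpha\in(0,\alpha_1)$, and we may assume $\alpha\notin\{\lambda_j\}$. In this step and the next, matrices and rows are restricted to the finite set $J$. The rates indexed by $J$ are distinct, because equal rates would carry different interpolation values.

Take $\alpha<a<a'<\alpha_1$. The matrix $X(a')$ is positive semidefinite with positive diagonal. The matrix $X(a)$ is its entrywise product with
$$\Big(1+\frac{2(a'-a)}{2a-\lambda_i-\lambda_j}\Big)_{i,j\in J},$$
which is positive definite because the Cauchy matrix is. By the Schur product theorem, $P:=X(a)\succ0$. Also $DP+PD=Q-2(a-\alpha)P$. Define
$$P_0:=P-\frac{\iota\iota^\top}{\iota^\top P^{-1}\iota},\qquad L_0:=\pm P^{-1}\iota .$$
Then $P_0\succeq0$ and $\ker P_0=\mathbb RL_0$. Since $D\iota=\alpha\iota$, there is $\epsilon>0$ with
$$DP_0+P_0D\preceq Q-\epsilon I. \tag{10}$$
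Evaluating (10) at $L_0$ gives $(C^+L_0)(C^-L_0)>0$. We choose the sign of $L_0$ so that both factors are positive. Then $CL_0\ge c_0>0$ on $\mathcal C$. The gain is $L:=\ell L_0$, extended by zero outside $J$, with $\ell$ large.

*Step 4: a piecewise quadratic Lyapunov function.* For $\xi\in\mathbb R^J$, let $\sigma^\pm:=C^\pm\xi/(C^\pm L_0)$, and let $d(\xi)$ be the median of $0,\sigma^-,\sigma^+$. For $C\in\mathcal C$, the number $C\xi/(CL_0)$ lies between $\sigma^-$ and $\sigma^+$. Also, $\xi^\top Q\xi$ is a positive multiple of $\sigma^-\sigma^+$. Hence
$$d(\xi)\,C\xi\ge c_0\,d(\xi)^2,\qquad \xi^\top Q\xi\le c\,|d(\xi)|\,|\xi|. \tag{11}$$
Since $d(\pm L_0)=\pm1$, the function $W:=\xi^\top P_0\xi+d(\xi)^2$ satisfies $W\asymp|\xi|^2$.

The part $\xi$ of the error indexed by $J$ obeys
$$\dot\xi=A\xi-\ell L_0C(t)\xi+\phi,\qquad \phi:=-\ell L_0\sum_{j\notin J}C_j(t)\mathrm e^{-\lambda_jt}e_j(0).$$
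The term $-\ell L_0C(t)\xi$ does not affect $\xi^\top P_0\xi$, and it contributes $-\ell C(t)\xi$ to both $\dot\sigma^+$ and $\dot\sigma^-$. At almost every time with $d\ne0$, $\dot d$ is one of these two derivatives. By (10) and (11), almost everywhere,
$$\dot W+2\alpha W\le-\epsilon|\xi|^2-2\ell c_0d^2+c|d||\xi|+c|\xi||\phi|,$$
with $c$ independent of $\ell$. For $\ell$ large, the right-hand side is at most $c|\phi|^2$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty\mathrm e^{2\alpha t}|\phi|^2dt\le c\,|e(0)|^2\sum_{j\notin J}\frac1{\lambda_j-\alpha}\le c\,|e(0)|^2 .$$
Thus $|\xi(t)|\le c\,\mathrm e^{-\alpha t}|e(0)|$. The other components decay freely at rates above $\alpha$. ■

### D. A limit for given OCVs

A limit persists when the gain is tuned to one known pair of OCVs and only local convergence at rest is required.

**Theorem 2.** Consider a shell model and an admissible pair of class $C^1$ near $[z_1,z_2]$, where $z_1<z_2$. Suppose that $U_n'/(U_p'+U_n')$ is strictly monotone on $[z_1,z_2]$, and let $q>1$ be the ratio of its maximum to its minimum there. Suppose that, for $u=0$ and each rest state $x=z\iota$ with $z\in[z_1,z_2]$, a fixed gain $L$ gives $|e(t)|\le\Gamma_z\mathrm e^{-\alpha t}|e(0)|$ for all small $e(0)$. Then
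$$\alpha\le \frac{n_1}{1-q^{-1/4}}.$$
□

**Proof.** Let $C(z):=U_p'(z)H_p+U_n'(z)H_n$. The flow is differentiable with respect to $e(0)$, so the bound passes to the linearization $A-LC(z)$. By Lemma 2, $\chi_{C(z)}$ has no zero in $\mathbb H_\alpha$. Let $F(\lambda)$ be the increment of a continuous logarithm of $z\mapsto\chi_{C(z)}(\lambda)$ from $z_1$ to $z_2$. It is a continuous logarithm of $\chi_{C(z_2)}/\chi_{C(z_1)}$, hence holomorphic.

For fixed $\lambda$, write $\chi_{C(z)}(\lambda)=\chi_0+\chi_pU_p'(z)+\chi_nU_n'(z)$, and multiply by a unit complex number that makes $\chi_0$ real. The imaginary part becomes a real linear combination of $U_p'(z)$ and $U_n'(z)$. As $U_p'/U_n'$ is strictly monotone, this combination vanishes identically or at most once. Hence $|\operatorname{Im}F|<2\pi$, and $f:=\mathrm e^{F/4}$ has positive real part.

By Lemma 2, $f(\lambda_j)=(C_j(z_2)/C_j(z_1))^{1/4}$ for $\lambda_j<\alpha$. If $\alpha>n_1$, the values at $0$ and $n_1$ thus have ratio $q^{\pm1/4}$, and (9) applies. ■

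## IV. Nearly linear OCVs

### A. Main result

**Theorem 3.** Consider a nonresonant PDE model, and let the slope bounds vary so that $\kappa\to1$. Then
$$\alpha_1\sim\alpha^\star\sim\alpha_{1/2}\sim\frac{\pi^2}{8\ln^2(1+\sqrt2)}\;\frac{\ln^2(\kappa-1)}{(\sqrt{\tau_p}+\sqrt{\tau_n})^2}.$$
□

The gains of Section III-C are thus asymptotically optimal. Theorem 3 also shows that a rate $\alpha$ requires OCVs whose slopes are constant up to a relative error exponentially small in $\sqrt\alpha$. To prove it, we first construct a test function.

### B. A test function

The product formula for the Bessel function $J_{3/2}$ gives
$$S(\lambda)=\Phi(\sqrt{\tau_p\lambda})\,\Phi(\sqrt{\tau_n\lambda}),\qquad \Phi(\omega):=\frac{3(\sin\omega-\omega\cos\omega)}{\omega^3}=\frac{3\sqrt{1+\omega^2}}{\omega^3}\sin(\omega-\arctan\omega).$$
At $\lambda=p_k$, the derivative of the first factor has modulus $\asymp k^{-3}$. The second factor has modulus $\asymp k^{-2}\min_j|\beta\omega_k-\omega_j|\asymp k^{-3}\delta_k$. Therefore
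$$|S'(p_k)|\asymp k^{-6}\delta_k . \tag{12}$$
We also note from (4) that $1/\delta_k=O(\ln^2(k+1))$.

**Lemma 3.** Under nonresonance, for each $\eta>0$ there is an entire function $\Psi$ with $|\Psi(\lambda)|\le2\mathrm e^{\eta\sqrt{|\lambda|}}$ such that $\sum_k\Psi(p_k)/S'(p_k)$ converges absolutely to a nonzero number. □

**Proof.** Let $\psi(\omega):=(\sin(\upsilon\omega)/(\upsilon\omega))^{10}$, where $10\upsilon\sqrt{\tau_p}=\eta$, and let
$$\Psi_m(\lambda):=\psi(\sqrt{\tau_p\lambda}-\omega_m)+\psi(\sqrt{\tau_p\lambda}+\omega_m).$$
These functions are entire and have the required growth. They satisfy $\Psi_m(p_m)\ge1$ and $|\Psi_m(p_k)|\le c(1+|k-m|)^{-10}$, so the series converge absolutely.

Suppose that all these series vanish, and put $\zeta_k:=k/\delta_k$. From (12) and $k/m\le1+|k-m|$, we obtain for every $m$
$$\zeta_m\le c\sum_{k\ne m}\zeta_k(1+|k-m|)^{-5}. \tag{13}$$
The sequence $\zeta_k$ is $o(k^2)$. It is unbounded by (3), since $\beta$ is irrational. Given $m_0$, let $m$ maximize $\zeta_k(1+|k-m_0|)^{-2}$. Then $\zeta_m\ge\zeta_{m_0}$, and $\zeta_k\le\zeta_m(1+|k-m|)^2$ for all $k$. Hence there is $R$, independent of $m_0$, such that the terms with $|k-m|>R$ contribute at most $\zeta_m/2$ to the right-hand side of (13).

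Now let $\zeta_{m_0}\to\infty$. Then $m\to\infty$ and $a_m\to0$ by (3). For $0<|r|\le R$, we get $a_{m+r}\to\|r\beta\|>0$, so $\zeta_{m+r}$ stays bounded. By (13), $\zeta_m$ stays bounded too, which is a contradiction. ■

### C. Proof of Theorem 3

Fix $\theta\in\{\frac12,1\}$ and let $\varepsilon:=(\kappa^\theta-1)/(\kappa^\theta+1)$. Define $\varepsilon_0\in(0,\varepsilon)$ in the same way from $\kappa_0$. We apply Pick's theorem with $G:=(f-1)/(f+1)$. Thus $\Pi_\theta(\alpha)\succeq0$ if and only if some holomorphic $G$ on $\mathbb H_\alpha$ satisfies $|G|<1$ and
$$G(0)=\varepsilon_0,\qquad G(p_k)=\varepsilon,\qquad G(n_k)=0 \tag{14}$$
at the rates below $\alpha$. In this proof, $\alpha$ is large and constants do not depend on the slope bounds.

Put $\lambda_j^*:=\max\{\lambda_j,2\alpha-\lambda_j\}$ and
$$\mathcal B(\lambda):=\prod_{0<\lambda_j<\alpha}\frac{\lambda_j-\lambda}{\lambda_j^*-\lambda},\qquad R_\alpha(\lambda):=\prod_{j\ne0}\Big(1-\frac\lambda{\lambda_j^*}\Big).$$
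Each factor of $\mathcal B$ has modulus below 1 in $\mathbb H_\alpha$, and modulus 1 on the boundary and at infinity. Since $\mathcal B=\mathcal B(0)S/R_\alpha$,
$$\frac1{\mathcal B'(p_k)}=\frac{R_\alpha(p_k)}{\mathcal B(0)S'(p_k)}\qquad(p_k<\alpha). \tag{15}$$
Comparing a monotone Riemann sum with its integral gives $-\ln\mathcal B(0)\sim c_1\sqrt\alpha$, where
$$c_1:=\frac{\sqrt{\tau_p}+\sqrt{\tau_n}}\pi\int_0^1\ln\frac{2-v^2}{v^2}\,dv=\frac{2\sqrt2\ln(1+\sqrt2)}{\pi}(\sqrt{\tau_p}+\sqrt{\tau_n}).$$

*Sufficient condition.* The function
$$G(\lambda):=\mathcal B(\lambda)\Big(\frac{\varepsilon_0}{\mathcal B(0)}+\varepsilon\sum_{p_k<\alpha}\frac{\lambda}{p_k\mathcal B'(p_k)(\lambda-p_k)}\Big)$$
satisfies (14). With $p_k^*:=2\alpha-p_k$, we have on $\mathbb H_\alpha$
$$\Big|\frac{\lambda\mathcal B(\lambda)}{\lambda-p_k}\Big|\le\frac{|\lambda|}{|p_k^*-\lambda|}\le1+\frac{p_k^*}{\alpha-p_k},\qquad 0<R_\alpha(p_k)\le\min\Big\{1,\frac{2(\alpha-p_k)}{p_k^*}\Big\}.$$
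The product of these two bounds is at most 3. By (12), $1/(p_k|S'(p_k)|)\le ck^5$. Using (15), we obtain $|G|\le c\,\varepsilon\alpha^3/\mathcal B(0)$. Hence
$$c\,\varepsilon\alpha^3<\mathcal B(0)\quad\Longrightarrow\quad\alpha\le\alpha_\theta. \tag{16}$$

*Necessary condition.* Let $G$ satisfy (14) and $|G|<1$. Take $\eta$ small and $\Psi$ from Lemma 3, and set
$$h(\lambda):=\Psi(\lambda)\exp\big(2\eta(\sqrt\alpha-\sqrt{\alpha-\lambda})\big).$$
On $\mathbb H_\alpha$ we have $\operatorname{Re}\sqrt{\alpha-\lambda}\ge\sqrt{|\alpha-\lambda|/2}$, so
$$|h(\lambda)|\le2\exp\big(3\eta\sqrt\alpha-(\sqrt2-1)\eta\sqrt{|\alpha-\lambda|}\big).$$
The only poles of $Gh/\mathcal B$ in $\mathbb H_\alpha$ are the $p_k$. We apply the residue theorem in $\mathbb H_{\alpha'}$ and let $\alpha'\uparrow\alpha$. With (15), this gives
$$\frac{\varepsilon}{\mathcal B(0)}\Big|\sum_{p_k<\alpha}\frac{\Psi(p_k)}{S'(p_k)}\,r_{k,\alpha}\Big|\le c_\eta\mathrm e^{3\eta\sqrt\alpha},\qquad r_{k,\alpha}:=R_\alpha(p_k)\,\mathrm e^{2\eta(\sqrt\alpha-\sqrt{\alpha-p_k})}.$$
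Since $\sum_{j\neq0}1/\lambda_j^*\asymp\alpha^{-1/2}$, we have $R_\alpha(p_k)\le\mathrm e^{-cp_k/\sqrt\alpha}$, and $r_{k,\alpha}\to1$ as $\alpha\to\infty$ for fixed $k$. Also $\sqrt\alpha-\sqrt{\alpha-p_k}\le p_k/\sqrt\alpha$, so $0<r_{k,\alpha}\le1$ for small $\eta$. By dominated convergence, the sum tends to the nonzero number of Lemma 3. Consequently, for large $\alpha$ and a new constant $c_\eta$,
$$\alpha<\alpha_\theta\quad\Longrightarrow\quad\varepsilon\le c_\eta\,\mathcal B(0)\,\mathrm e^{3\eta\sqrt\alpha}. \tag{17}$$

As $\eta$ is arbitrarily small, (16) and (17) give $c_1\sqrt{\alpha_\theta}\sim\ln(1/\varepsilon)\sim-\ln(\kappa-1)$. We conclude with (7). ■

## V. Arbitrary observers

### A. Main result

We now call an observer any map from the initial guess $\hat x(0)$ and the noise-free records of $u$ and $y$ on $(0,T]$ to an estimate $\hat x(T)$. The map may depend on the exact OCVs. Extended Kalman filters, moving horizon estimators and the hybrid scheme of [5] are all of this kind.

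Let $\mathcal E(T)$ be the infimum of the numbers $E$ such that, for each admissible pair, some observer ensures
$$|x(T)-\hat x(T)|\le E\,|x(0)-\hat x(0)| \tag{18}$$
for all $x(0)$, $\hat x(0)$ and $u$. Open-loop simulation shows that $\mathcal E(T)\le1$.

**Theorem 4.** The following holds.

(i) For any shell model and for the PDE model, $\mathcal E(T)\ge\mathrm e^{-n_1T}$ whenever $0<T<(\ln\kappa_0)/n_1$.

(ii) For a nonresonant PDE model, $\mathcal E(T)>0$ for all $T>0$, and
$$\ln\ln\frac1{\mathcal E(T)}\sim\left(\frac{8\pi^2\,T}{\sqrt{\tau_p\tau_n}\,\ln\kappa}\right)^{1/2}\qquad\text{as }T\to\infty. \tag{19}$$
□

By item (i), an error bound $\Gamma\mathrm e^{-\alpha t}|e(0)|$ that is valid for all admissible pairs, with $\alpha>n_1$, requires
$$\Gamma\ge\kappa_0^{\alpha/n_1-1}. \tag{20}$$
By item (ii), general observers for the nonresonant PDE model achieve every exponential rate, but no finite horizon guarantees exact reconstruction. The observer that attains (19) uses exact data, and we claim no robustness for it.

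### B. Indistinguishable solutions

**Lemma 4.** Let $e$ solve $\dot e=Ae$ and have finitely many nonzero components. Suppose that, on $[0,T]$,
$$H_pe>0,\qquad \rho:=-H_ne/H_pe\in(\rho_-,\rho_+).$$
For any constant current $u\ne0$, there are an admissible pair, a solution $x$ to (1) and $\epsilon>0$ such that $x$ and $x+\epsilon e$ have the same voltage on $[0,T]$. Consequently, $\mathcal E(T)\ge|e(T)|/|e(0)|$. □

**Proof.** Write $\rho=\rho_-\kappa^\vartheta$ with $\vartheta(t)\in(0,1)$, and set
$$\gamma_p:=m_p(M_p/m_p)^\vartheta,\qquad\gamma_n:=M_n(m_n/M_n)^\vartheta.$$
These smooth functions satisfy $m_s<\gamma_s<M_s$ and $\gamma_pH_pe+\gamma_nH_ne=0$.

Take $x_0(t):=\frac12+b_0ut$ and $x_j:=b_ju/\lambda_j$ for $j\ne0$. For each $s$, the function $\sigma:=H_sx(t)$ is affine and nonconstant. We use it as the variable, on an interval $[a,b]$, and write $v(\sigma):=H_se$ and $\varphi(\sigma):=\sigma+\epsilon v(\sigma)$. It suffices to find $U_s$ with slopes in $[m_s,M_s]$ such that
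$$U_s\circ\varphi-U_s=\epsilon\gamma_sv\quad\text{on }[a,b]. \tag{21}$$
Changing the signs of $\sigma$ and $U_s$ if needed, we assume $v>0$.

Let $U^0$ be a primitive of a smooth extension of $\gamma_s$, and write $U_s=U^0+V$. Then (21) reads $V\circ\varphi=V+r$, where $r:=\epsilon\gamma_sv-U^0\circ\varphi+U^0$ is $O(\epsilon^2)$ in $C^1$. Take $V$ affine on $[a,\varphi(a)]$, with $V(a)=0$ and $V(\varphi(a))=r(a)$. Its slope is $O(\epsilon)$.

The equation extends $V$ continuously to $[a,\varphi(b)]$ in $O(1/\epsilon)$ steps. Each step multiplies the Lipschitz constant by at most $1+O(\epsilon)$ and adds $O(\epsilon^2)$. The final Lipschitz constant is therefore $O(\epsilon)$. For small $\epsilon$, the slopes of $U_s$ lie in $[m_s,M_s]$, and we extend $U_s$ to $\mathbb R$ with slope $m_s$.

Finally, initialize an observer satisfying (18) at $x(0)$. On the common data it must return $x(T)$. Its error for the solution $x+\epsilon e$ is then $\epsilon e(T)$, whereas the initial error is $\epsilon e(0)$. ■

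The current in Lemma 4 may be arbitrarily small, so both solutions can be kept within the physical range of concentrations.

### C. Proof of Theorem 4: lower bounds

For item (i), let $e$ have SOC component 1, component $-a\mathrm e^{-n_1t}$ on the slowest negative mode, and no other component. Then $1+\rho=a\mathrm e^{-n_1t}$. If $n_1T<\ln\kappa_0$, we can choose $a$ so that this stays in $(1+\rho_-,1+\rho_+)$ on $[0,T]$. Lemma 4 gives the claim.

For item (ii), a single pair of rates at distance $\delta_k$ can keep $\rho$ in $(\rho_-,\rho_+)$ for a time close to $(\ln\kappa)/\delta_k$. We show that these times can be added.

Fix $\ell\in(0,\ln\kappa)$ and $\eta\in(0,\frac12)$. Let $q_k$ be a rate of the negative electrode nearest to $p_k$, and let $\Delta_k:=\min_{i\ne k}|p_i-p_k|\asymp k$. Define $\mathcal K:=\{k\le K:\delta_k\le\eta\Delta_k\}$. The omitted indices contribute $O(\ln K)$ to $\Sigma_K$, so
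$$T_K:=\sum_{k\in\mathcal K}\frac\ell{\delta_k}\sim\ell c_*\ln^2K .$$
Divide $[0,T_K]$ into consecutive intervals $I_k$, $k\in\mathcal K$, in order of decreasing $k$. The interval $I_k$ has length $\ell/\delta_k$ and midpoint $t_k$. Choose positive multiples $F_k(t)$ of $\mathrm e^{-p_kt}$ such that the functions of adjacent intervals agree at the common endpoint. Since $F_k(t)\mathrm e^{(p_k-q_k)t}$ is a multiple of $\mathrm e^{-q_kt}$, there is a solution to $\dot e=Ae$ with
$$H_pe=\sum_{k\in\mathcal K}F_k,\qquad H_ne=-\sqrt{\rho_-\rho_+}\sum_{k\in\mathcal K}F_k\,\mathrm e^{(p_k-q_k)(t-t_k)}.$$

Let $\nu_k:=F_k/\sum_iF_i$. The convex function $\ln(\max_iF_i/F_k)$ vanishes on $I_k$ and has slope $p_k-p_i$ on $I_i$. This has two consequences.

First, $\nu_k(t)\le\exp(-\Delta_k\operatorname{dist}(t,I_k))$. Hence $\delta_k|t-t_k|\le\ell/2+\eta\ln(1/\nu_k)$, and
$$\mathrm e^{-\ell/2}\sum_k\nu_k^{1+\eta}\le\frac{\rho}{\sqrt{\rho_-\rho_+}}\le\mathrm e^{\ell/2}\sum_k\nu_k^{1-\eta}. \tag{22}$$

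Second, the convex function changes by at least $\Delta_i\ell/\delta_i\ge\ell$ across each $I_i$ with $i\ne k$. Thus $\nu_k(t)\le\mathrm e^{-r\ell}$ when $r$ whole intervals lie between $t$ and $I_k$. Each $r\geq0$ occurs for at most four indices, so
$$\Big|\sum_k\nu_k^{1\pm\eta}-1\Big|\le4\sum_{r\ge0}\ \sup_{0<\nu\le\mathrm e^{-r\ell}}|\nu^{1\pm\eta}-\nu|.$$
The $r$-th supremum is at most $\mathrm e^{-r\ell/2}$ and tends to 0 with $\eta$. We can therefore fix $\eta$, independently of $K$, so that (22) gives $\rho\in(\rho_-,\rho_+)$ on $[0,T_K]$.

All rates present in $e$ are at most $cK^2$. Lemma 4 yields $\mathcal E(T)\ge\mathrm e^{-cK^2T}>0$ for $T\le T_K$. Taking the smallest such $K$, we obtain
$$\ln\frac1{\mathcal E(T)}\le\exp\Big((2+o(1))\sqrt{T/(\ell c_*)}\Big). \tag{23}$$

### D. Proof of Theorem 4: upper bound

The initial states that reproduce the data form a closed set, which contains $x(0)$. The observer selects a point of this set whose distance to $\hat x(0)$ is at most twice the infimum, and propagates it through (1). The difference $e$ between the true and selected solutions satisfies
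$$\dot e=Ae,\qquad |e(0)|\le3|x(0)-\hat x(0)|,\qquad C(t)e(t)=0\ \text{ on }(0,T],$$
with $C(t)\in\mathcal C$. We assume $e\ne0$, and we bound the time during which a slow mode can be the largest component of $e$.

Choose $h>0$ such that consecutive terms of $0,\sqrt{p_1},\sqrt{p_2},\dots$ differ by at least $2h$, and likewise for the $n_k$. Pair $p_k$ with $n_j$ when their square roots differ by less than $h$. Each rate has at most one partner. The modes thus split into groups $\mathcal G_1,\mathcal G_2,\dots$ of one or two elements, numbered by increasing rate. The square roots of rates in different groups are at least $h$ apart. Hence rates in $\mathcal G_i$ and $\mathcal G_{i'}$, with $i\ne i'$, differ by at least
$$h^2|i-i'|(i+i'-2)\ge h^2|i-i'|\,i/2 .$$

Let $\mu(t):=\max_j|e_j(t)|$, and let $\mu_i(t)$ be the maximum over $\mathcal G_i$. Suppose that $\mu_i=\mu$ somewhere in $[0,T]$, and let $a$ and $b$ be the first and last such times. Fix $R>0$ and consider $t\in[a+R/i,\,b-R/i]$. For $j\in\mathcal G_{i'}$, we compare $e_j$ with $\mu_i$ at time $a$ if $i'>i$, and at time $b$ if $i'<i$. This gives
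$$|e_j(t)|\le\mathrm e^{-h^2R|i-i'|/2}\mu_i(t).$$
Given a small $\epsilon>0$, we can thus choose $R$, independently of $i$, $e$ and $T$, such that $C(t)e(t)=0$ implies
$$\Big|\sum_{j\in\mathcal G_i}C_j(t)e_j(t)\Big|\le\epsilon\mu_i(t)\qquad\text{on }[a+R/i,\,b-R/i]. \tag{24}$$

If $\mathcal G_i$ has one element, (24) is impossible, so $b-a\le2R/i$. If $\mathcal G_i$ is a pair containing the rate $p_k$, then (24) confines the modulus of the ratio of its negative to its positive electrode component to $[\rho_-\mathrm e^{-c\epsilon},\rho_+\mathrm e^{c\epsilon}]$. The logarithm of this modulus is affine in $t$, with slope at least $\delta_k$ in absolute value. For any $\ell>\ln\kappa$ and $\epsilon$ small enough, we deduce
$$b-a\le\frac{2R}i+\frac\ell{\delta_k}.$$

The rate $p_K$ belongs to a group of index $O(K)$. We sum over the groups up to that one. The times at which $\mu$ is attained at a rate $\lambda_j\le p_K$ then have measure at most
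$$T_K':=\ell\Sigma_K+c\ln(K+1)\sim\ell c_*\ln^2K .$$
If $T>T_K'+2$, there is $t_1\in[1,T-1]$ at which $\mu$ is attained at a rate above $p_K$. Then $\mu(t_1)\le\mathrm e^{-p_K}|e(0)|$, and $|e(T)|^2\le\mu(t_1)^2\sum_j\mathrm e^{-2\lambda_j}$. Hence $\mathcal E(T)\le c\,\mathrm e^{-p_K}$. Taking the largest such $K$, we obtain
$$\ln\frac1{\mathcal E(T)}\ge\exp\Big((2+o(1))\sqrt{T/(\ell c_*)}\Big). \tag{25}$$
Letting $\ell\to\ln\kappa$ in (23) and (25) proves (19). ■

## VI. Numerical case study

We use the data of [1, Table I and Section VI]. The moduli of the OCV slopes lie in $[0.2667,\,1266.7]$ for the positive electrode and in $[0.0067,\,75.2267]$ for the negative one. Conversion to SOC units multiplies them by $15375/29461$ and $9650/17525$, respectively. We obtain
$$\rho_-\approx3.36\times10^{-3},\qquad\rho_+\approx1.792\times10^5,\qquad\kappa_0\approx1.786\times10^5,\qquad\kappa\approx5.33\times10^7 .$$

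The diffusion times are $\tau_n=5000$ s and $\tau_p\approx2703$ s, with $\beta^2=37/20$. For the PDE model, or whenever both particles use the same mesh as in [1], we have $p_1=1.85\,n_1$. Theorem 1 then gives
$$n_1\le\alpha^\star\le1.0024\,n_1 .$$
The upper bound holds for all meshes and corrections. With these slope bounds, no choice of gain and no sharper analysis can guarantee a rate more than 0.24% above the free relaxation rate of the negative particle.

For the PDE model, $1/n_1\approx248$ s, and the horizon in Theorem 4(i) is about 50 minutes. By (20), any observer that guarantees the rate $2n_1$ must allow an overshoot factor above $1.78\times10^5$.

These figures are worst-case values, and the error may decay faster along a particular trajectory. They are driven by the extreme slopes, but Theorem 2 shows that moderate variations already matter. For example, if the negative electrode's share of the total OCV slope varies strictly monotonically by a factor 16 over some SOC interval, no constant gain achieves a local rate above $2n_1$ throughout that interval.

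Finally, this cell is nonresonant. By (2),
$$20\tau_n(p_k-n_j)=\frac{\pi^2}4\left(37(2k+1)^2-20(2j+1)^2\right)-34+37\epsilon_k-20\epsilon_j .$$
The integer in parentheses is congruent to 1 modulo 8, so the first two terms together have modulus above 7.9. The last two have total modulus below $57/16$, because $\omega_1>4$. Thus no $\delta_k$ vanishes, and Theorems 3 and 4(ii) apply by Lemma 1.

## VII. Conclusion

We have bounded the speed at which the state of a two-electrode SPM can be estimated under slope bounds on the OCVs. For constant gains, the best guaranteed rate is finite and independent of the static correction. It is determined to within 0.24% for the cell of [1], and asymptotically for nonresonant PDE models with nearly linear OCVs. For arbitrary observers of nonresonant PDE models, near coincidences between the two diffusion spectra lead to the law (19). The exact position of $\alpha^\star$ in $[\alpha_1,\alpha_{1/2}]$ remains open, as does the analogue of (19) for one fixed pair of OCVs.

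## Appendix: Proof of Lemma 1

In both cases of the lemma, any run of at most $K$ consecutive terms of the sequence $\beta(k+\frac12)-\frac12$ modulo 1 has unnormalized discrepancy $O(\ln^3K)$ [17, Ch. 2].

We split the indices into blocks $(K,2K]$, with $K$ a large power of 2. An index in such a block is called *regular* if $a_k>(\ln^4K)/K$. By (3), $1/\delta_k\sim c_*/(ka_k)$ uniformly over the regular indices. Koksma's inequality [17, Ch. 2] bounds the error between a sum and the corresponding integral by the discrepancy times the total variation. For $K<K'\le2K$, it gives
$$\sum_{K<k\le K',\ k\text{ regular}}\frac1{a_k}=2(K'-K)\ln\frac K{2\ln^4K}+O\Big(\frac K{\ln K}\Big).$$
By partial summation, the regular indices of the block contribute $(2\ln2+o(1))c_*\ln K$ to $\sum1/\delta_k$. Summing over the blocks up to $K$ gives $(1+o(1))c_*\ln^2K$. This extends to all integers $K$ by monotonicity.

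The other large indices satisfy $\delta_k\le\ln^5k$. It remains to prove
$$\sum_{k\le K,\ \delta_k\le\ln^5k}\frac1{\delta_k}=o(\ln^2K). \tag{26}$$

Suppose first that $\beta$ is irrational, $\beta^2=a/b$ with integers $a,b$, and no $\delta_k$ vanishes. As $\pi^2$ is irrational and $a\ne b$, the number $2(a-b)$ does not belong to $\frac{\pi^2}4\mathbb Z$. By (2), $\inf_k\delta_k>0$. Since $\beta$ is a quadratic irrational, the points $\beta k$ of a block are $c/K$-separated modulo 1. With (3), these two facts show that at most $cv$ indices of a block satisfy $\delta_k\le v$, for every $v>0$. Each block thus contributes $O(\ln\ln K)$ to (26), which proves it.

For the statement on almost every $\beta$, we fix $\tau_n$, as we may by scaling, and let $\beta$ range over a compact interval of $(0,\infty)$. For $v\le k$, the set $\{\beta:\delta_k\le v\}$ is covered by $O(k)$ intervals of length $O(v/k^2)$. Its measure is therefore $O(v/k)$. By the Borel–Cantelli lemma, for almost every $\beta$, no $\delta_k$ vanishes and $\delta_k>\ln^{-2}k$ for all large $k$.

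Let $Y_k:=1/\delta_k$ if $\ln^{-2}k<\delta_k\le\ln^5k$, and $Y_k:=0$ otherwise. The same measure bound gives $\int Y_k\,d\beta=O((\ln\ln k)/k)$. Hence $\sum_{k\geq 3}Y_k\ln^{-3/2}k$ converges for almost every $\beta$. For these $\beta$, we have $\sum_{3\le k\le K}Y_k=O(\ln^{3/2}K)$, and (26) follows. ■
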